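# Joint Training Gains at Most a Factor $\sqrt{\log n}$ in Multi-Task Kernel Learning with Multi-Graph Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning with multi-graph dependent data, each of $K$ tasks has its own dependency graph, and nothing is assumed about dependence between tasks. The fast-rate kernel bound of Shao and Wu for this model does not decrease with $K$, and its improvement was left open. We determine how much improvement is possible for squared loss. For every linear multi-task kernel with no negligible task, the minimax excess risk is within a factor $O(\sqrt{\min\{K,\log n\}})$ of what is achieved by training each task on its own data. Here $n$ bounds the effective sample sizes. We construct kernels that attain this factor. For learners that output a member of the class, we determine the minimax rate of every bounded class of this kind up to universal constants, and show that empirical risk minimization attains it. Finally, we prove a lower bound for Macro-AUC optimization with i.i.d. instances and arbitrary label imbalance.

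## 1 Introduction

Multi-Task Learning (MTL) fits $K$ related predictors together, so that each can profit from the data of the others. When the tasks are independent, this profit appears in the risk bounds [3]. For instance, $K$ tasks that share $D$ parameters and have $n$ examples each can be learned with excess risk $O(D/(nK))$.

In Macro-AUC optimization, however, the examples of each task are dependent pairs, and all tasks are built from the same instances. Wu, Li and Yin [2] modeled this by giving each task a dependency graph and leaving the dependence between tasks unrestricted. Shao and Wu [1] call the model MTL with Multi-Graph Dependent data (MTL-MGD). They improve the $O(1/\sqrt n)$ bound of [2] to $O(d/n)$ for kernels of rank $d$, and to $O(\log n/n)$ under exponential eigenvalue decay. Neither bound decreases with $K$, which they list as a limitation for future work [1, Section 6].

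If all tasks have the same predictor, there is an easy obstruction: give them all the same sample. This argument does not apply when different tasks see different parts of the shared parameter. It leaves two questions.

> **Q1**: *Can some way of sharing parameters restore the factor $1/K$?*
>
> **Q2**: *What is the most that joint training can gain over separate training?*

We answer both for multi-task kernel classes.

**Contributions.** Table 1 compares our results with earlier ones.

1. **A lower bound for every multi-task kernel.** Joint training improves the minimax excess risk by at most $O(\sqrt{\min\{K,\log n\}})$, however tightly the tasks are tied (Theorem 1).
2. **A matching construction.** This factor is attained (Theorem 2).
3. **Rates up to constants.** We find the minimax rate of proper learners (Theorem 3). We also show that the rates $d/n$ and $\log n/n$ cannot be improved by any learner (Corollary 1).
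4. **Application to Macro-AUC.** The dependence on label imbalance in [1] is necessary, even with i.i.d. instances and arbitrary convex sharing constraints (Corollary 2).

**Table 1.** Dependence on the number of tasks.

| Ref. | Dependence between tasks | Type of risk bound | Gain from $K$ tasks |
|---|---|---|---|
| [3] | none | upper | up to $K$ |
| [2] | arbitrary | upper, slow rate | none shown |
| [1] | arbitrary | upper, fast rate | left open |
| This paper | arbitrary | upper and lower | largest possible is $\Theta(\sqrt{\min\{K,\log n\}})$ |

### 1.1 Related Work

**Generalization.** The bounds in [1, 2] build on Janson's fractional covers [5] and on [6]. The impossibility results for MTL in [7, 8] concern independent tasks whose relationship is unknown. Here the relationship is known, and the difficulty comes from dependence. Recent sharp rates for shared subspaces [9] leave the effect of dependence across tasks open. Oracle inequalities for multi-task kernel regression with noise correlated between tasks appear in [10].

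**Unknown correlation.** Covariance intersection [11, 12] fuses given estimates whose cross-covariances are unknown. De Oliveira, Ishii and Lin [13] study decisions based on arbitrarily correlated sources. They show that one source suffices with two states and two actions. They also observe that any experiment from which every source can be simulated limits the decision maker, and our lower bounds use this principle. Carroll [14] proves an analogous separation theorem in mechanism design. These works do not give minimax learning rates.

**Tools.** Our general upper bounds use the predictor of Forster and Warmuth [15] and offset symmetrization [16]. The sampling step in Proposition 2 is in the spirit of Maurey's empirical method.

## 2 Preliminaries

**Notations.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $\|\cdot\|$ for the Euclidean or operator norm and $\Phi$ for the standard normal distribution function. For $B\succeq0$, let $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$ be its eigenvalues, padded with zeros, and let $T_d(B)=\sum_{j>d}\lambda_j(B)$.

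### 2.1 Dependency Graph

A graph $G$ is a *dependency graph* of a family of random variables if any two disjoint vertex sets with no edge between them index independent subfamilies. A *fractional cover* consists of independent sets $I_j$ and weights $\omega_j>0$ with $\sum_{j:v\in I_j}\omega_j=1$ for each vertex $v$. The minimum of $\sum_j\omega_j$ is the fractional chromatic number $\chi_f(G)$. If $G$ has $m$ vertices, then $\sum_j\omega_j|I_j|=m$, so some independent set has size at least $m/\chi_f(G)$.

**Definition 1 (Tiled graph).** A graph $G$ is *tiled* if its vertices can be partitioned into cliques of size $\chi_f(G)$.

Edgeless graphs are tiled, as are disjoint unions of equal cliques and the bipartite ranking graphs used for Macro-AUC. We assume that all graphs are tiled. Section 5 comments on other graphs.

### 2.2 Problem Setting

Task $k\in[K]$ has an unknown distribution $P_k$ on $\{x\in\mathbb R^N:\|x\|\le1\}\times[-1,1]$. Its sample $S_k$ consists of $m_k$ examples with law $P_k$ and known dependency graph $G_k$. Its effective sample size is $n_k=m_k/\chi_f(G_k)$. The joint law of $(S_1,\dots,S_K)$ is otherwise arbitrary.

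Let $R_k(h)=\mathbb E_{P_k}(y-h(x))^2$, and write $R_k(u)$ when $h=\langle u,\cdot\rangle$. Given matrices $A_k\in\mathbb R^{N\times D}$, the hypothesis class is
$$\mathcal H=\{(A_1w,\dots,A_Kw):\ w\in\mathbb R^D,\ \|w\|\le1\}.$$
This is the unit ball of the general linear multi-task kernel $x^\top A_kA_l^\top x'$ [4]. It includes Frobenius-norm, mean-regularized and graph-regularized classes. The dimensions $N$ and $D$ are arbitrary.

A possibly randomized learner returns functions $\hat h_1,\dots,\hat h_K$. Its excess risk is
$$\mathcal E=\frac1K\sum_kR_k(\hat h_k)-\min_{u\in\mathcal H}\frac1K\sum_kR_k(u_k).$$
A learner is *separate* if each $\hat h_k$ uses only the data $S_k$, and *proper* if its output lies in $\mathcal H$. Define
$$V=\inf_{\text{learners}}\ \sup_{\text{laws}}\ \mathbb E\,\mathcal E,$$
and define $V_{\rm sep}$ and $V_{\rm prop}$ by restricting the infimum accordingly. The gain from joint training is $V_{\rm sep}/V$.

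## 3 Main Results

We state the risk bounds first, and then the construction behind the lower bounds.

### 3.1 Minimax Risk Bounds for MTL-MGD

**Definition 2 (Complexity of a multi-task kernel).** Let $\mathcal C=\{C\in\mathbb R^{D\times D}:C\succeq0,\ \operatorname{tr}C\le1\}$, and write $C_k=A_kCA_k^\top$. Put
$$\rho(B,n)=\min_{d=0,1,\dots}\Big\{\frac dn+\sqrt{\frac{T_d(B)}n}\Big\},\qquad \overline r=\max_{C\in\mathcal C}\frac1K\sum_k\min\{1,\rho(C_k,n_k)\}.$$
Also put $J=\min\{K,\ 1+\log_2\max_kn_k\}$.

**Assumption 1 (No negligible task).** Some $w$ with $\|w\|\le1$ satisfies $\|A_kw\|^2\ge1/n_k$ for every $k$.

If every $A_k$ is nonzero, this holds for all sufficiently large samples.

**Theorem 1 (A limit on the gain from joint training, proof in Appendix B.4).** Under Assumption 1,
$$\frac{\overline r}{\sqrt J}\ \lesssim\ V\ \le\ V_{\rm sep}\ \le\ 3\,\overline r .$$
In particular, $V_{\rm sep}\lesssim\sqrt J\,V$.

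**Theorem 2 (The limit is attained, proof in Appendix B.5).** For all integers $1\le q\le K$, there is a class with $K$ tasks, $\|A_k\|\le1$, edgeless graphs and $n_k\le2^{131q}$ that satisfies Assumption 1 and
$$V_{\rm sep}\gtrsim\sqrt q\,V .$$

**Remark.** Consider all classes with $K$ tasks and $n_k\le n$ that satisfy Assumption 1. By the two theorems, the largest gain among them is $\Theta(\sqrt{\min\{K,\log 2n\}})$. This answers Q1 and Q2. The learner in Theorem 2 shares only the second moments of the inputs between tasks, and never the labels.

For proper learners there is no logarithmic gap.

**Theorem 3 (The proper minimax rate, proof in Appendix B.6).** If $\|A_k\|\le1$ for every $k$, then $V_{\rm prop}\asymp\overline r$. Empirical risk minimization (ERM) over $\mathcal H$ satisfies $\mathbb E\,\mathcal E\le32\,\overline r$.

**Remark.** Here the loss is Lipschitz and the class is convex, so the conditions of [1, Assumption 1] hold. The upper bound in Theorem 1 does not use our Assumption 1. Hence, for every bounded kernel class, separate training matches every proper algorithm up to a universal constant.

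The logarithm also disappears in the two fast-rate regimes of [1].

**Corollary 1 (Fast rates do not improve with $K$, proof in Appendix B.7).**

1. Let $\mathcal H\subset(\mathbb R^N)^K$ be any compact convex set with $\mathcal H=-\mathcal H$. Let $d_k$ be the dimension of $\operatorname{span}\{u_k:u\in\mathcal H\}$. For all sufficiently large $n_1,\dots,n_K$,
$$\frac1{6144\,K}\sum_k\frac{d_k}{n_k}\ \le\ V\ \le\ V_{\rm sep}\ \le\ \frac2K\sum_k\frac{d_k}{n_k}.$$
2. Let $A_k=\operatorname{diag}(e^{-j/2})_{j\le D}\,O_k$ for arbitrary orthogonal matrices $O_k$. If $n_k=n\ge e^4$ and $\ln n\le D\le\sqrt n$, then $V\asymp\ln n/n$.

**Remark.** Suppose each $A_k$ has $d$ orthonormal rows in $\mathbb R^{2d}$, and $n_k=n\ge2d^2$. In general position, the predictors of any two tasks determine all $K$ predictors. With independent examples, ERM has excess risk at most $64d/(nK)$ (Appendix B.6). In MTL-MGD, the minimax excess risk is at least $d/(6144n)$ for every $K$.

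### 3.2 Proof Techniques: One Brownian Path for All Tasks

We generate all the samples from a single noisy observation of a Gaussian parameter.

**Setup.** Fix $C\in\mathcal C$ and $\epsilon\in(0,1]$. For task $k$, whose index we mostly suppress, set $\delta=\epsilon/\sqrt{n_k}$ and take a singular value decomposition
$$A_kC^{1/2}=\sum_j\sqrt{\lambda_j}\,e_jf_j^\top,\qquad\lambda_j=\lambda_j(C_k)>0 .$$
Choose weights $p_j\ge0$ with $\sum_jp_j\le1$.

A vector $t\in\mathbb R^D$ produces an example as follows. Draw independent signs $\sigma_j$ with means $\frac12\operatorname{sign}\langle f_j,t\rangle$ and an independent uniform sign $y$. Set
$$x=y\sum_j\sqrt{p_j}\,\sigma_je_j .\tag{1}$$
Then $\|x\|\le1$. For $g\in\mathbb R^D$, let $P_k^g$ be the law of $(x,y)$ when $t\sim N(\delta g,I)$. Under this law the $\sigma_j$ are independent, with means $\mu_j=\Phi(\delta g_j)-\frac12$, where $g_j=\langle f_j,g\rangle$.

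To couple the tasks, let $Z(s)=\epsilon sg+W(s)$ for $s\in[0,1]$, where $W$ is a standard Brownian motion in $\mathbb R^D$. Task $k$ produces one example from each of the vectors
$$\sqrt{n_k}\,\big(Z(i/n_k)-Z((i-1)/n_k)\big),\qquad i\in[n_k],$$
and copies it to every vertex of the $i$-th clique of $G_k$. For fixed $g$, these $n_k$ examples are i.i.d. from $P_k^g$. Disjoint non-adjacent vertex sets never meet the same clique, so $G_k$ is a dependency graph of $S_k$.

Define $\Gamma_k(h)=1-R_k(h)$, the improvement over the zero predictor. For a linear predictor $u$, with $v_j=\sqrt{p_j}\langle u,e_j\rangle$,
$$\Gamma_k(u)=2\langle v,\mu\rangle-\langle v,\mu\rangle^2-\sum_j(1-\mu_j^2)v_j^2 .\tag{2}$$
Finally, draw $g\sim N(0,I)$. Let $w^g=\frac1{16}C^{1/2}g$ if this vector has norm at most one, and $w^g=0$ otherwise.

**Lemma 1 (The comparator, proof in Appendix B.1).** Put $s_j=\sqrt{p_j\lambda_j}$ and $U=\delta\sum_js_j$. If all $s_j\le\delta$ and $U\le1$, then $\mathbb E\,\Gamma_k(A_kw^g)\ge U/64$.

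**Lemma 2 (The learner, proof in Appendix B.1).**

1. If at most $d$ weights $p_j$ are positive, every learner satisfies $\mathbb E\,\Gamma_k(\hat h_k)\le d\delta^2\epsilon^2/3$.
2. A proper learner with output $(A_k\hat w)_k$, where $\|\hat w\|\le1$, satisfies $\mathbb E\,\Gamma_k(A_k\hat w)\le\rho(\hat C_k,n_k/\epsilon^4)$ with $\hat C=\mathbb E\,\hat w\hat w^\top$.

Let $\mathsf d(B,n)$ be the largest integer $d\in[n]$ with $\lambda_d(B)\ge d/n$, or zero if there is none. Put
$$\underline r=\max_{C\in\mathcal C}\frac1K\sum_k\frac{\mathsf d(C_k,n_k)}{n_k}.$$

**Proposition 1 (A lower bound in every task, proof in Appendix B.2).** For every $C\in\mathcal C$, one can choose $\epsilon$ and the weights so that every learner satisfies
$$\mathbb E\big[R_k(\hat h_k)-R_k(A_kw^g)\big]\ge\frac{\mathsf d(C_k,n_k)}{6144\,n_k}\qquad\text{for all }k .$$
Consequently $V\ge\underline r/6144$.

**Proposition 2 (Comparison of the complexities, proof in Appendix B.3).**
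$$\overline r\lesssim\sqrt J\,\Big(\underline r+\frac1K\sum_k\frac1{n_k}\Big).$$

**Remark.** If all $n_k$ equal $n$, the construction consists of $n$ i.i.d. rows, each containing one example per task. The lower bounds then require dependence only within a row.

## 4 Application to Macro-AUC Optimization

Multi-label data have more structure than MTL-MGD records, because the instances are independent. The finite-rank lower bound survives this restriction.

**Problem Setup.** We observe $\tilde n$ i.i.d. instances with labels in $\{\pm1\}^K$. Label $k$ is positive with probability $\tau_k\in(0,\frac12]$. An instance carries a feature vector $\phi_k$ with $\|\phi_k\|\le1$ for each label. The pairwise squared surrogate for the AUC of label $k$ is
$$R_k(u)=\mathbb E\big(1-\langle u,\phi_k^+-\phi_k^-\rangle\big)^2,$$
where $\phi_k^+$ and $\phi_k^-$ come from independent positive and negative instances.

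**Corollary 2 (A lower bound for Macro-AUC optimization, proof in Appendix B.8).** Let $\mathcal H$ and $d_k$ be as in Corollary 1(1), and let $\tilde n$ be sufficiently large. For every algorithm returning linear scorers, whether or not they lie in $\mathcal H$, some distribution with label frequencies $\tau_k$ gives
$$\mathbb E\,\mathcal E\ \ge\ \frac1{6144\,K\tilde n}\sum_k\frac{d_k}{\tau_k}.$$
If $\mathcal H$ contains $\{(w,\dots,w):\|w\|\le1\}$, one can take $\phi_1=\dots=\phi_K$.

This has the order of the finite-rank upper bound stated in [1, Corollary 3].

## 5 Discussion

**Local fractional Rademacher complexity.** The general bound [1, Corollary 1] uses Rademacher signs that are independent across tasks. Take $A_k=I_D$, edgeless graphs and $n_k=n\ge D^2$. By Cauchy–Schwarz, the local complexity at radius $r$ is $O(\sqrt{rD/(nK)})$. That bound would therefore give expected excess risk $O(D/(nK)+1/n)$. Proposition 1 gives the lower bound $D/(6144n)$. For classes that tie tasks together, the general bound thus needs an additional assumption on dependence between tasks. This example does not contradict the kernel bound [1, Corollary 2].

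**Scope.** Our results concern expected excess risk under squared loss. They take the worst case over input distributions and allow misspecified labels, so they do not exclude gains on a particular distribution. For graphs that are not tiled, the upper bounds hold unchanged. The lower bounds then hold with $n_k$ replaced by the number of cliques in any clique partition of $G_k$. The constants are not optimized.

## 6 Conclusion

No multi-task kernel restores the factor $1/K$ in MTL-MGD. The largest gain over separate training is of order $\sqrt{\min\{K,\log n\}}$, and for proper learners on bounded classes it is a constant. Larger worst-case gains for these classes require further assumptions on the data.

## Appendix A. Background Knowledge

We use three standard facts.

**Minimax theorem [17].** Let $X$ and $Y$ be convex subsets of finite-dimensional spaces, with $Y$ compact. If $F$ is affine in each argument, then $\inf_X\max_YF=\max_Y\inf_XF$.

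**Contraction with an offset [18].** Let $\zeta_i$ be independent uniform signs. If $|a_i(\theta)-a_i(\theta')|\le|b_i(\theta)-b_i(\theta')|$ for all $i,\theta,\theta'$, then for any function $c$,
$$\mathbb E\sup_\theta\Big\{c(\theta)+\sum_i\zeta_ia_i(\theta)\Big\}\le\mathbb E\sup_\theta\Big\{c(\theta)+\sum_i\zeta_ib_i(\theta)\Big\}.$$

**Matrix square roots [19].** On positive semidefinite matrices, the square root is operator monotone and satisfies $\|\sqrt X-\sqrt Y\|\le\|X-Y\|^{1/2}$. It follows that $\varphi(X)=I-(I+\sqrt X)^{-1}$ is operator monotone and that $\|\varphi(X)-\varphi(Y)\|\le\|X-Y\|^{1/2}$.

## Appendix B. Proofs

### B.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Let $\kappa=1/16$ and $E=\{\kappa\|C^{1/2}g\|\le1\}$. Markov's inequality gives $\mathbb P(E^c)\le\kappa^2$. On $E$, the predictor $A_kw^g$ has $v_j=\kappa s_jg_j$.

Put $X=\sum_js_jg_j\mu_j$. Gaussian integration by parts gives
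$$\mathbb E\,g_j\mu_j=\frac\delta{\sqrt{2\pi(1+\delta^2)}}\ge\frac\delta4,$$
so $\mathbb EX\ge U/4$. Since $|\mu_j|\le\delta|g_j|/\sqrt{2\pi}$, the triangle inequality gives $\|X\|_{L^2}\le U$. By Cauchy–Schwarz, $\mathbb E[X1_E]\ge U/4-\kappa U$. Now (2), together with $U^2\le U$ and $\sum_js_j^2\le U$, yields
$$\mathbb E\,\Gamma_k(A_kw^g)\ge2\kappa\Big(\frac U4-\kappa U\Big)-\kappa^2U^2-\kappa^2\sum_js_j^2\ge\Big(\frac\kappa2-4\kappa^2\Big)U=\frac U{64}.\qquad\square$$

**Lemma 2.** Condition on the path $Z$ and on the independent random seeds used by the construction and the learner. This fixes $\hat h_k$. The conditional law of $g$ is $N(\bar g,\varsigma^2I)$, where
$$\varsigma^2=\frac1{1+\epsilon^2},\qquad\bar g=\epsilon\varsigma^2Z(1)\sim N(0,\epsilon^2\varsigma^2I).$$
The conditional expectation of $\Gamma_k(\hat h_k)$ is its value under the posterior average of $P_k^g$. Under that average, $t\sim N(\delta\bar g,(1+\delta^2\varsigma^2)I)$. The signs in (1) are therefore still independent, with means
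$$\bar\mu_j=\Phi\Big(\frac{\delta\langle f_j,\bar g\rangle}{\sqrt{1+\delta^2\varsigma^2}}\Big)-\frac12 .$$
As random variables, the $\bar\mu_j$ are independent and centered. Since $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz,
$$\mathbb E\,\bar\mu\bar\mu^\top\preceq\frac{\delta^2\epsilon^2}6I .\tag{3}$$

(1) Let $\pi_\pm$ be the laws of $x$ given $y=\pm1$ under the averaged distribution. The largest improvement of any predictor is
$$\sum_x\frac{(\pi_+(x)-\pi_-(x))^2}{2(\pi_+(x)+\pi_-(x))}\le\sum_x\big(\sqrt{\pi_+(x)}-\sqrt{\pi_-(x)}\big)^2=2-2\prod_{j:p_j>0}\sqrt{1-\bar\mu_j^2}\le2\sum_{j:p_j>0}\bar\mu_j^2 .$$
Take expectations and use (3).

(2) Let $F$ have rows $\sqrt{p_j}\,e_j^\top$, so that $\|F\|_F\le1$. Put $u=A_k\hat w$ and $v=Fu$. By (2) and $|\bar\mu_j|\le\frac12$, the conditional improvement is at most $2\langle v,\bar\mu\rangle-\frac34\|v\|^2$.

Fix $d\le N$. Let $\Pi$ project onto the top $d$ eigenvectors of $\hat C_k=\mathbb E\,uu^\top$, and let $\Pi'$ project onto the range of $F\Pi$. Both projections are deterministic. Since $(I-\Pi')v=(I-\Pi')F(I-\Pi)u$,
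$$2\langle v,\bar\mu\rangle-\tfrac34\|v\|^2\le\tfrac43\|\Pi'\bar\mu\|^2+2\big\langle(I-\Pi)u,\ F^\top(I-\Pi')\bar\mu\big\rangle .$$
By (3) and Cauchy–Schwarz, the expectation is at most $d\delta^2\epsilon^2+\delta\epsilon\sqrt{T_d(\hat C_k)}$. Minimize over $d$. $\square$

### B.2 Proof of Proposition 1

Take $\epsilon=1/8$ and $d=\mathsf d(C_k,n_k)$. Set $p_j=\delta^2/\lambda_j$ for $j\le d$ and $p_j=0$ otherwise. Since $\lambda_j\ge d/n_k$ for $j\le d$, we have $\sum_jp_j\le\epsilon^2$. Also $s_j\le\delta$ and $U=d\delta^2\le1$. Lemmas 1 and 2(1) give
$$\mathbb E\big[R_k(\hat h_k)-R_k(A_kw^g)\big]\ge d\delta^2\Big(\frac1{64}-\frac1{192}\Big)=\frac d{6144\,n_k}.$$
The same vector $w^g$ serves every task, and $\|w^g\|\le1$. Averaging over $k$ therefore bounds $V$ from below. $\square$

### B.3 Proof of Proposition 2

Let $C$ attain $\overline r$, and put $r_k=\min\{1,\rho(C_k,n_k)\}$. Tasks with $n_kr_k<128\sqrt J$ contribute at most $128\sqrt J\,K^{-1}\sum_k1/n_k$ to $\overline r$.

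For any other task, write $n=n_k$, $r=r_k$, $d=\lfloor nr/2\rfloor$ and $T=T_d(C_k)$. From $r\le d/n+\sqrt{T/n}$ we get $T\ge nr^2/4$.

*Case 1: $\lambda_{d+1}(C_k)\ge r$.* Since $d+1\le nr\le n$, we have $\mathsf d(C_k,n)\ge d+1\ge nr/2$. These tasks contribute at most $2\underline r$ in total.

*Case 2: $\lambda_{d+1}(C_k)<r$.* Let $L_k\ge1$ be the largest power of two not exceeding $nr/(128\sqrt J)$. The set $\mathcal L$ of values $L_k$ has at most $J$ elements. Draw independent $\gamma_1,\gamma_2,\ldots\sim N(0,C)$ and put
$$C'=\frac1{4J}\sum_{L\in\mathcal L}\frac1L\sum_{l\le L}\gamma_l\gamma_l^\top .$$
Then $\mathbb E\operatorname{tr}C'\le1/4$, so $C'\in\mathcal C$ with probability at least $3/4$.

Fix a task in Case 2 and let $L=L_k$. Let $\Pi$ project onto the top $d$ eigenvectors of $C_k$. The vectors $z_l=(I-\Pi)A_k\gamma_l$ have a covariance $B$ with $\operatorname{tr}B=T$ and $\|B\|<r$. Their normalized Gram matrix $H=(\langle z_l,z_{l'}\rangle/T)_{l,l'\le L}$ satisfies
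$$\mathbb E\|H-I\|_F^2=\frac{L(L+1)\operatorname{tr}B^2}{T^2}\le\frac{2L^2r}T\le\frac{8L^2}{nr}\le\frac L{16}.$$
With probability at least $1/2$, we have $\|H-I\|_F^2\le L/8$. Then at least $\lceil L/2\rceil$ eigenvalues of $H$ are at least $1/2$. Compression by $I-\Pi$ does not increase the eigenvalues of $C'_k$, so
$$\lambda_{\lceil L/2\rceil}(C'_k)\ge\frac T{8JL}\ge\frac{nr^2}{32JL}\ge\frac Ln .$$
Hence, with probability at least $1/4$, both $C'\in\mathcal C$ and $\mathsf d(C'_k,n)/n\ge L/(2n)\ge r/(512\sqrt J)$. Taking expectations,
$$\underline r\ge\mathbb E\Big[1_{\{C'\in\mathcal C\}}\frac1K\sum_k\frac{\mathsf d(C'_k,n_k)}{n_k}\Big]\ge\frac1{2048\sqrt J}\cdot\frac1K\sum_{k\text{ in Case 2}}r_k .$$
Adding the three contributions proves the claim. $\square$

### B.4 Proof of Theorem 1

**Lower bound.** Assumption 1, with $C=ww^\top$, gives $\underline r\ge K^{-1}\sum_k1/n_k$. Now apply Propositions 1 and 2.

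**Choosing a regularizer.** For $M\succ0$, let
$$\operatorname{df}(M)=\sup\{\operatorname{tr}\Sigma(\Sigma+M)^{-1}:\ \Sigma\succeq0,\ \operatorname{tr}\Sigma\le1\}.$$
For $B\succeq0$, $a,b>0$ and any $d$, we claim that
$$\inf_{M\succ0}\Big\{\frac{a\operatorname{df}(M)}n+b\operatorname{tr}MB\Big\}\le\frac{ad}n+2\sqrt{\frac{ab\,T_d(B)}n}.\tag{4}$$
Take $M=\alpha\Pi+\beta(I-\Pi)$, where $\Pi$ projects onto the top $d$ eigenvectors of $B$. We have $\operatorname{tr}\Sigma(\Sigma+M)^{-1}=\sum_i\nu_i/(1+\nu_i)$, where the $\nu_i$ are the eigenvalues of $\Sigma^{1/2}M^{-1}\Sigma^{1/2}$. This matrix is the sum of a matrix of rank at most $d$ and a positive semidefinite matrix of trace at most $1/\beta$. Weyl's inequalities give $\operatorname{df}(M)\le d+1/\beta$. Letting $\alpha\to0$ and optimizing $\beta$ proves (4).

**A single-task learner.** We use the regularized Forster–Warmuth predictor on $n=n_k$ independent examples from $S_k$. Let $(x_{n+1},y_{n+1})$ be a test example, and put
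$$Y=\sum_{i\le n+1}x_ix_i^\top+(n+1)M,\qquad l_i=x_i^\top Y^{-1}x_i\in[0,1],\qquad z_i=x_i^\top Y^{-1}\sum_{j\ne i}y_jx_j .$$
Predict $(1-l_{n+1})z_{n+1}$, which does not depend on $y_{n+1}$.

The minimizer of $\frac1{n+1}\sum_i(y_i-\langle u,x_i\rangle)^2+u^\top Mu$ has residuals $(1-l_i)y_i-z_i$. Moreover,
$$\big(y_i-(1-l_i)z_i\big)^2-\big((1-l_i)y_i-z_i\big)^2=(2l_i-l_i^2)(y_i^2-z_i^2)\le2l_i .$$
Since $\sum_il_i\le\operatorname{df}(M)$, exchangeability gives
$$\mathbb E\,R_k(\hat h_k)\le R_k(u)+u^\top Mu+\frac{2\operatorname{df}(M)}{n_k}\qquad\text{for all }u .\tag{5}$$

**Combining the tasks.** Let $\mathcal P_k$ be the set of pairs $(a,M)$ for which some learner using only $S_k$ satisfies $\mathbb E\,R_k(\hat h_k)\le R_k(u)+u^\top Mu+a$ for all laws and all $u$. This set is convex, by randomization. It contains the pairs given by (5). It also contains $(1,0)$, by the zero predictor.

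For $\|w\|\le1$ we have $ww^\top\in\mathcal C$. The minimax theorem and (4) therefore give
$$V_{\rm sep}\le\inf_{(a_k,M_k)\in\mathcal P_k}\max_{C\in\mathcal C}\frac1K\sum_k(a_k+\operatorname{tr}M_kC_k)=\max_{C\in\mathcal C}\frac1K\sum_k\inf_{(a,M)\in\mathcal P_k}(a+\operatorname{tr}MC_k)\le3\,\overline r .\qquad\square$$

### B.5 Proof of Theorem 2

First let $K=q$. Set
$$\Lambda=q8^q,\qquad\eta=\Lambda^{-32},\qquad N=D=8^q+1,\qquad n_k=8^k/\eta,\qquad A_k=\sqrt{\eta8^k}\,I .$$
Then $\|A_k\|\le1$, $n_k\le2^{131q}$, and Assumption 1 holds. We show that $V_{\rm sep}\ge\eta/6144$ and $V\le75\eta/\sqrt q$.

**Step 1: separate learners.** Consider task $k$ alone. Apply Proposition 1 with $C$ equal to $8^{-k}$ times the projection onto the first $8^k$ coordinates. Then $\mathsf d(C_k,n_k)=8^k$. We obtain a random pair $(P_k,w)$ such that every learner using $S_k$ satisfies
$$\mathbb E\big[R_k(\hat h_k)-R_k(A_kw)\big]\ge\eta/6144 .\tag{6}$$
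The inputs and $w$ vanish in the last coordinate. We may therefore change that coordinate of $w$ to make $\|w\|=1$, without changing any risk. Next, rotate the inputs and $w$ by an independent uniformly random orthogonal matrix. Inequality (6) holds conditionally on the rotation, and $w$ is now uniform on the sphere.

The law of $w$ is now the same for every $k$. Draw one uniform $w$, then draw each $P_k$ from its conditional law given $w$, and sample the tasks independently. A separate learner satisfies (6) in every task with this common $w$. Hence $V_{\rm sep}\ge\eta/6144$.

**Step 2: a joint learner.** Let $\Sigma_k=\mathbb E_{P_k}xx^\top$, $b_k=\mathbb E_{P_k}yx$ and $a_k=8^k/\sqrt q$. With $\varphi$ as in Appendix A and $Q_0=0$, define
$$Q_k=4Q_{k-1}+a_k\Sigma_k,\qquad\Omega_k=\varphi(Q_k)-\varphi(Q_k/4)+\frac Iq,$$
$$M_k=\Omega_k/a_k,\qquad\Theta_k=(\Sigma_k+M_k)^{-1}.$$
Hats denote the same quantities computed from empirical moments. The learner returns $\hat\Theta_k\hat b_k$.

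Since $Q_k/4\succeq Q_{k-1}$, operator monotonicity and telescoping give $\sum_k\Omega_k\preceq2I$. For $\|w\|\le1$ and $u_k=A_kw$, it follows that
$$\sum_ku_k^\top M_ku_k=\eta\sqrt q\sum_kw^\top\Omega_kw\le2\eta\sqrt q .\tag{7}$$

**Step 3: known second moments.** Write $\hat b_k=b_k+\xi_k$. Then $\mathbb E\xi_k=0$ and $\mathbb E\xi_k\xi_k^\top\preceq\Sigma_k/n_k$. The vector $\bar u_k=\Theta_kb_k$ minimizes $R_k(u)+u^\top M_ku$, so
$$\mathbb E\,R_k(\Theta_k\hat b_k)\le R_k(u_k)+u_k^\top M_ku_k-\bar u_k^\top M_k\bar u_k+\frac{\operatorname{tr}[(\Theta_k\Sigma_k)^2]}{n_k}.\tag{8}$$
The eigenvalues of $\Theta_k\Sigma_k$ are $\nu/(1+\nu)$, where $\nu$ ranges over the eigenvalues of
$$a_k\Omega_k^{-1/2}\Sigma_k\Omega_k^{-1/2}\preceq Q_k\Omega_k^{-1}.$$
Here we used that $Q_k$ and $\Omega_k$ commute. For $0\le t\le1$,
$$\varphi(t)-\varphi(t/4)=\frac{\sqrt t}{(1+\sqrt t)(2+\sqrt t)}\ge\frac{\sqrt t}6 .$$
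An eigenvalue $t\le1$ of $Q_k$ thus corresponds to an eigenvalue at most $6\sqrt t$ of $Q_k\Omega_k^{-1}$. An eigenvalue $t>1$ contributes at most $1\le36t$ to the trace in (8). Since $\operatorname{tr}Q_k\le\sum_{l\le k}4^{k-l}a_l\le2a_k$,
$$\frac{\operatorname{tr}[(\Theta_k\Sigma_k)^2]}{n_k}\le\frac{36\operatorname{tr}Q_k}{n_k}\le\frac{72\eta}{\sqrt q}.\tag{9}$$

**Step 4: estimated second moments.** This step uses no independence between tasks. We have $M_k,\hat M_k\succeq\Lambda^{-1}I$ and $\Sigma_k+M_k\preceq\Lambda I$. Therefore
$$\|\Theta_k\|,\ \|\hat\Theta_k\|\le\Lambda,\qquad\bar u_k^\top M_k\bar u_k\ge\Lambda^{-3}\|b_k\|^2 .\tag{10}$$
For every $l$, $\mathbb E\|\hat\Sigma_l-\Sigma_l\|_F^2\le1/n_l\le\eta$. Hence $\mathbb E\|\hat Q_k-Q_k\|\le2a_k\sqrt\eta$. Appendix A gives $\|\hat M_k-M_k\|\le(2/a_k)\|\hat Q_k-Q_k\|^{1/2}$, so $\mathbb E\|\hat M_k-M_k\|^2\le8\sqrt\eta/a_k\le\sqrt{q\eta}$. By the resolvent identity,
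$$\big(\mathbb E\|\hat\Theta_k-\Theta_k\|^2\big)^{1/2}\le\Lambda^2\big(\eta^{1/2}+(q\eta)^{1/4}\big)\le\Lambda^3\eta^{1/4}=\Lambda^{-5}.$$
From $|R_k(u)-R_k(u')|\le\|u-u'\|(\|u\|+\|u'\|+2\|b_k\|)$ we obtain
$$|R_k(\hat\Theta_k\hat b_k)-R_k(\Theta_k\hat b_k)|\le8\Lambda\|\hat\Theta_k-\Theta_k\|\big(\|b_k\|^2+\|\xi_k\|^2\big).$$
The vector $\xi_k$ is an average of $n_k$ i.i.d. centered vectors with norm at most $2$ and second moment at most $1$. Expanding the fourth power gives $\mathbb E\|\xi_k\|^4\le7/n_k^2$. By Cauchy–Schwarz and $\Lambda\ge8$, the last display has expectation at most $\Lambda^{-3}(\|b_k\|^2+3/n_k)$.

By (10), the negative term in (8) absorbs $\Lambda^{-3}\|b_k\|^2$. The remainder is at most $\eta/\sqrt q$. With (9),
$$\mathbb E\,R_k(\hat\Theta_k\hat b_k)-R_k(u_k)\le u_k^\top M_ku_k+73\eta/\sqrt q .$$
By (7), the sum over any set of tasks is at most $75\eta\sqrt q$. Thus $V\le75\eta/\sqrt q$.

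**Step 5: more tasks.** For $K>q$, repeat the $q$ pairs $(A_k,n_k)$ cyclically, with the same shared parameter. Step 1 is unchanged. Run the joint learner on each of the at most $2K/q$ consecutive blocks. An incomplete block causes no difficulty, because task $k$ uses only tasks $l\le k$. This gives $V\le150\eta/\sqrt q$. $\square$

### B.6 Proof of Theorem 3

Since $\|A_k\|\le1$, we have $\operatorname{tr}C_k\le1$ and $\rho(C_k,n_k)\le1$ for every $C\in\mathcal C$.

**Lower bound.** Put $\Psi(s)=\max_{C\in\mathcal C}K^{-1}\sum_k\rho(C_k,n_k/s^2)$. The definition of $\rho$ gives
$$\Psi(\epsilon^2)\le\epsilon\Psi(\epsilon),\qquad\Psi(\epsilon)\ge\epsilon^2\Psi(1)=\epsilon^2\,\overline r .$$
Take $\epsilon=1/256$ and let $C$ attain $\Psi(\epsilon)$. In each task we choose weights with $s_j\le\delta$ and $2U\ge\rho(C_k,\delta^{-2})$.

If $\sum_j\delta^2/\lambda_j\le1$, take $p_j=\delta^2/\lambda_j$. Then $U=\delta^2\operatorname{rank}C_k$, which suffices.

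Otherwise, take $p_j=\min\{\lambda_j/\theta,\ \delta^2/\lambda_j\}$, with $\theta>0$ chosen so that $\sum_jp_j=1$. Let $d$ count the indices with $\lambda_j>\delta\sqrt\theta$. These indices have $s_j=\delta$, so $U\ge d\delta^2$. The others have $p_j=\lambda_j/\theta$, so $T_d(C_k)\le\theta$. Finally, $s_j\ge\sqrt\theta\,p_j$ for all $j$, so $U\ge\delta\sqrt\theta\ge\delta\sqrt{T_d(C_k)}$. This again suffices.

In both cases $U\le\delta\sqrt{\operatorname{tr}C_k}\le1$, by Cauchy–Schwarz. Lemmas 1 and 2(2) now give
$$V_{\rm prop}\ge\frac{\Psi(\epsilon)}{128}-\Psi(\epsilon^2)\ge\frac{\Psi(\epsilon)}{256}\ge2^{-24}\,\overline r .$$

**An offset bound.** Consider $s$ independent examples, not necessarily identically distributed. Let $\hat P$ be their empirical measure, $P=\mathbb E\hat P$ and $\hat\Sigma=\hat Pxx^\top$. Fix $\|u^*\|\le1$ and $M\succ0$. For $\|u\|\le1$, write
$$v=u-u^*,\qquad\ell_u=(y-\langle u,x\rangle)^2-(y-\langle u^*,x\rangle)^2,\qquad\psi_u=\langle v,x\rangle^2 .$$
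We claim that
$$\mathbb E\sup_{\|u\|\le1}\big\{2(P-\hat P)\ell_u-(P+\hat P)\psi_u-2v^\top Mv\big\}\le\frac{32\operatorname{df}(M)}s.\tag{11}$$
Symmetrization with a ghost sample bounds the left side by
$$2\,\mathbb E\sup_u\Big\{\frac2s\sum_i\zeta_i\ell_u(x_i,y_i)-v^\top(\hat\Sigma+M)v\Big\}.$$
The loss is $4$-Lipschitz in the prediction. By contraction, with $\xi=s^{-1}\sum_i\zeta_ix_i$, this is at most
$$2\,\mathbb E\sup_v\{8\langle v,\xi\rangle-v^\top(\hat\Sigma+M)v\}=32\,\mathbb E\,\xi^\top(\hat\Sigma+M)^{-1}\xi=\frac{32}s\,\mathbb E\operatorname{tr}\hat\Sigma(\hat\Sigma+M)^{-1}.$$
This proves (11).

For task $k$, an optimal fractional cover writes the empirical measure of $S_k$ as the convex combination $\hat P_k=\sum_j(\omega_j|I_j|/m_k)\hat P_{I_j}$. The supremum in (11) is convex in $\hat P$. So (11) holds for $S_k$ with $s$ replaced by $n_k$.

**Upper bound.** Let $w^*$ and $\hat w$ minimize the population and empirical average risks over the unit ball. In task $k$, take $u^*=A_kw^*$ and $u=A_k\hat w$, and call the resulting functions $\ell_k$ and $\psi_k$. First-order optimality gives
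$$\sum_kP_k\ell_k\ge\sum_kP_k\psi_k,\qquad\sum_k\hat P_k\ell_k\le-\sum_k\hat P_k\psi_k .$$
Hence $\mathcal E\le K^{-1}\sum_k[2(P_k-\hat P_k)\ell_k-(P_k+\hat P_k)\psi_k]$.

Let $C=\frac14\mathbb E(\hat w-w^*)(\hat w-w^*)^\top\in\mathcal C$. For any deterministic $M_k\succ0$, (11) gives
$$\mathbb E\,\mathcal E\le\frac1K\sum_k\Big[\frac{32\operatorname{df}(M_k)}{n_k}+8\operatorname{tr}M_kC_k\Big].$$
By (4), $\mathbb E\,\mathcal E\le32\,\overline r$. $\square$

If each task has $n$ examples and all $nK$ examples are independent, apply (11) once to the pooled inputs $A_k^\top x\in\mathbb R^D$. Using $\operatorname{df}(M)\le D$ and letting $M\to0$ gives $\mathbb E\,\mathcal E\le32D/(nK)$, the bound used in Section 3.1.

### B.7 Proof of Corollary 1

(1) The set $\mathcal H$ contains a centered Euclidean ball of its linear span. It therefore contains a kernel class with $\operatorname{rank}A_k=d_k$. Take $C=I/D$. For $d_k\ge1$, we have $\mathsf d(C_k,n_k)=d_k$ as soon as
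$$n_k\ge d_k\max\{1,\ D/\lambda_{d_k}(A_kA_k^\top)\}.$$
Proposition 1 gives the lower bound. For the upper bound, project the inputs of task $k$ onto its $d_k$-dimensional span, and let $M\to0$ in (5).

(2) With $C=I/D$ and $d=\lfloor\frac14\ln n\rfloor$, we have $\lambda_d(C_k)=e^{-d}/D\ge n^{-3/4}\ge d/n$. Proposition 1 gives the lower bound. Conversely, $T_d(C_k)\le e^{-d}$ for every $d$ and every $C\in\mathcal C$. Taking $d=\lceil\ln n\rceil$ gives $\overline r\le(\ln n+2)/n$, and $V\le3\,\overline r$ by Appendix B.4. $\square$

### B.8 Proof of Corollary 2

Choose the $A_k$ and $C$ as in Appendix B.7(1). Put $\tau=\min_k\tau_k$, $\epsilon=1/8$ and $\delta=\epsilon/\sqrt{\tilde n\tau}$. For label $k$, use the weights $p_j=\delta^2/\lambda_j$ for $j\le d_k$. When $\tilde n$ is large, we have $\delta\le1$, $\sum_jp_j\le1$ and $U=d_k\delta^2\le1$.

Given $g$, generate the instances independently as follows. Draw $\upsilon$ uniformly from $[0,1]$, and make label $k$ positive exactly when $\upsilon\le\tau_k$. If $\upsilon>\tau$, set all features to zero. Otherwise draw one vector $t\sim N(\delta g,I)$, and for each label set $\phi_k=\sum_j\sqrt{p_j}\,\sigma_je_j$, with signs drawn as in (1).

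Negative instances have zero features. A positive instance for label $k$ satisfies $\upsilon\le\tau$ with probability $\tau/\tau_k$. Therefore
$$1-R_k(u)=\frac\tau{\tau_k}\,\Gamma_k(u),$$
where $\Gamma_k$ is the regression quantity (2).

Let $\nu$ count the instances with $\upsilon\le\tau$, so that $\mathbb E\nu=\tilde n\tau$. Given their vectors $t$ and all random seeds, $g$ has law $N(\bar g,(1+\nu\delta^2)^{-1}I)$. Moreover,
$$\mathbb E\langle f_j,\bar g\rangle^2=\mathbb E\frac{\nu\delta^2}{1+\nu\delta^2}\le\epsilon^2 .$$
These are the only facts about the posterior used in Lemma 2(1), and Lemma 1 is unchanged. Relative to $A_kw^g$, the expected excess risk for label $k$ is thus at least
$$\frac\tau{\tau_k}\cdot\frac{d_k\delta^2}{96}=\frac{d_k}{6144\,\tilde n\tau_k}.$$
Average over $k$. For the last assertion, take $A_k=I$ and use the same singular vectors and signs for every label. $\square$
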